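# A short proof of the attainability theorem for weighted norm scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neussel and Stein recently proved the following theorem for multiobjective problems with twice continuously differentiable data, positive objectives and a compact feasible set. If a point is strictly efficient, is strictly locally efficient of order one and satisfies the Abadie constraint qualification, then for every sufficiently large $p$ its image is the unique solution of some weighted $\ell_p$-norm scalarization. We give a short, self-contained proof under the same assumptions. It combines two estimates that do not involve $p$ with a one-sided form of Bernoulli's inequality. It also yields global quadratic growth of the scalarized objective and a threshold for $p$ in terms of the constants in the two estimates.

**Keywords:** multiobjective optimization, weighted norm scalarization, supportedness, strict efficiency, Bernoulli's inequality

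## 1 Introduction

When several objectives are to be minimized at once, one usually looks for efficient points, at which no objective can be improved without worsening another. The standard way to compute them is to merge the objectives into a single function that depends on parameters. One then wants to know which efficient points can be reached by some choice of the parameters. Weighted sums may miss many of them in nonconvex problems. The weighted norm scalarization addresses this by raising each objective to a power $p$ before summing, which preserves both smoothness and the feasible set.

Gearhart ([2]) established that this scalarization approximates nondominated points as $p$ grows. Exact attainment with a finite exponent was obtained by White ([12]) for finite problems. Li ([6]) obtained it for continuous problems whose nondominated set is the graph of a $\mathcal C^2$-function with negative partial derivatives. Neussel and Stein replaced this assumption by regularity conditions at the point of interest, first for polyhedral feasible sets ([8]) and then for compact sets described by $\mathcal C^2$-constraints ([7, Th. 3.9]). The latter theorem is the subject of this note. We know of no proof in this generality other than the original one.

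That proof runs through seven lemmas and several results on proper efficiency. It first obtains local optimality for one exponent from an asymptotic expansion. Since the remainder depends on $p$, so does the neighborhood. The neighborhood is therefore transferred to the image space and shown to work for all larger exponents by a monotonicity argument. Finally, points outside it are excluded with a trade-off bound.

These steps become unnecessary if the expansion is replaced by an inequality that holds on the whole feasible set and for all $p\geqq2$ at once. Let $u(x)$ be the vector of relative changes of the objectives between the given point $\bar x$ and $x$, and let $u(x)_+$ be its positive part. Under the assumptions of the theorem, there are $a>0$, $C\geqq0$ and weights $\kappa_i\geqq1$ with

$$\|u(x)_+\|\geqq a\|x-\bar x\|\qquad\text{and}\qquad \kappa^\top u(x)\geqq-C\|x-\bar x\|^2$$

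for all feasible $x$. By Bernoulli's inequality, passing to $p$-th powers adds at least $\frac{p-1}{2}\|u(x)_+\|^2$ to the weighted sum $\kappa^\top u(x)$. For large $p$ this outweighs the term $C\|x-\bar x\|^2$, and the theorem follows.

Several ingredients are known. From [7] we take the weights, the use of Kuhn-Tucker multipliers to control the first-order term, and the idea that the second-order term of the power function eventually dominates. Expressing strict efficiency through the distance to the negative orthant, which is the norm of the positive part, goes back to the work on isolated minimizers (see [3]). Our contribution is the global argument, in which $p$ enters only at the last step. Apart from elementary calculus and the Weierstrass theorem, everything it uses is proved below.

Sect. 2 fixes the terminology and proves two classical facts. Sects. 3.1 and 3.2 contain the proof of the theorem. Sect. 3.3, which the proof does not need, discusses the assumptions and gives an example. Sect. 4 concludes.

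## 2 Notation and preliminaries

We follow the notation of [7]. Thus $[m]:=\{1,\dots,m\}$, the norm $\|\cdot\|$ is Euclidean, and $B(y,t)$ is the open ball with center $y$ and radius $t$. The relation $\leqq$ between vectors, the power $y^p$ and the positive part $y_+:=\max\{y,0\}$ are understood component-wise. The nonnegative and the positive orthant are $\mathbb R^m_{\geqq}$ and $\mathbb R^m_>$.

### 2.1 Solution concepts

We consider the problem

$$\text{(MOP)}\qquad \min\ f(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n\mid g(x)\leqq0,\ h(x)=0\}$$

with $f:X\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^q$ and $h:\mathbb R^n\to\mathbb R^r$. We write $(f,g,h)\in\mathcal C^2$ if all three maps are twice continuously differentiable. For $f$ this refers, as usual, to an open set containing $X$.

**Definition 2.1.** *Let $\bar x\in X$.*

*(a) $\bar x$ is strictly efficient, written $\bar x\in\mathrm{StrE}(f,X)$, if $x=\bar x$ is the only point of $X$ with $f(x)\leqq f(\bar x)$.*

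*(b) $\bar x$ is strictly locally efficient of order 1 ([5]), written $\bar x\in\mathrm{StrLE}(f,X,1)$, if for some $a_0>0$ and some open neighborhood $U$ of $\bar x$,*

$$\forall x\in (X\cap U)\setminus\{\bar x\}:\quad (f(x)+\mathbb R^m_{\geqq})\cap B(f(\bar x),a_0\|x-\bar x\|)=\emptyset .$$

Let $I_0(\bar x):=\{j\in[q]\mid g_j(\bar x)=0\}$. The tangent cone $T(\bar x,X)$ consists of all limits $d=\lim d^\nu$ such that $\bar x+t^\nu d^\nu\in X$ for some sequence $t^\nu\searrow0$. The linearization cone is

$$L_{\leqq}(\bar x,X):=\{d\in\mathbb R^n\mid \nabla g_j(\bar x)^\top d\leqq0,\ j\in I_0(\bar x),\ \ \nabla h_k(\bar x)^\top d=0,\ k\in[r]\}.$$

The Abadie constraint qualification, written $\bar x\in\mathrm{ACQ}(X)$, requires these two cones to coincide.

### 2.2 Weighted norm scalarization

For $Y\subseteq\mathbb R^m_>$, $w\in\mathbb R^m_>$ and $p\geqq1$, the weighted norm problem is

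$$(\mathrm{WN}_p(w))\qquad\min\ w^\top y^p\quad\text{s.t.}\quad y\in Y.$$

**Definition 2.2** ([7])**.** *A point $\bar y\in Y$ is positively $p$-supported, written $\bar y\in\mathrm{PSupp}(Y,p)$, if it solves $\mathrm{WN}_p(w)$ for some $w\in\mathbb R^m_>$. It is uniquely $p$-supported, written $\bar y\in\mathrm{USupp}(Y,p)$, if it is the only solution for some such $w$. For $\bar x\in X$, the statement $\bar x\in\mathrm{USupp}(f,X,p)$ means $f(\bar x)\in\mathrm{USupp}(f(X),p)$.*

### 2.3 Two classical facts

The first fact is a one-sided, second-order version of Bernoulli's inequality.

**Lemma 2.3.** *For all $p\geqq2$ and $t>-1$,*

$$\frac{(1+t)^p-1}{p}\ \geqq\ t+\frac{p-1}{2}\,(t_+)^2 .$$

*Proof.* By Taylor's theorem, the left-hand side equals $t+\frac{p-1}{2}(1+\xi)^{p-2}t^2$ for some $\xi$ between $0$ and $t$. The factor $(1+\xi)^{p-2}$ is positive, and it is at least $1$ if $t\geqq0$. $\square$

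The second is a special case of Stiemke's theorem ([11]). We prove it with the sum-of-exponentials device used for Gordan's theorem in [1, Sect. 2.2].

**Lemma 2.4.** *Let $v^1,\dots,v^N\in\mathbb R^n$, and suppose that only $d=0$ satisfies $(v^l)^\top d\leqq0$ for all $l\in[N]$. Then $\sum_{l}c_lv^l=0$ for some $c_1,\dots,c_N\geqq1$.*

*Proof.* The function $\max_l(v^l)^\top d$ has a positive minimum $\delta$ on the unit sphere. Hence $E(d):=\sum_l\exp((v^l)^\top d)\geqq\exp(\delta\|d\|)$, so $E$ has a minimal point $d^*$. Divide the equation $0=\nabla E(d^*)=\sum_l\exp((v^l)^\top d^*)\,v^l$ by its smallest coefficient. $\square$

## 3 Sufficient conditions for $p$-supportedness

For a fixed $\bar x\in X$ and $f(X)\subseteq\mathbb R^m_>$, we define the relative changes

$$u_i(x):=\frac{f_i(x)}{f_i(\bar x)}-1>-1,\qquad i\in[m],\ x\in X.$$

Lem. 3.1 shows that the deteriorations $u(x)_+$ grow at least linearly with the distance from $\bar x$. Lem. 3.2 shows that a suitable weighted sum of the $u_i$ decreases at most quadratically. Th. 3.3 compares the two.

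### 3.1 Two global estimates

**Lemma 3.1.** *Let $X$ be compact, let $f:X\to\mathbb R^m_>$ be continuous, and let $\bar x\in\mathrm{StrLE}(f,X,1)\cap\mathrm{StrE}(f,X)$. Then there is some $a>0$ with*

$$\forall x\in X:\quad\|u(x)_+\|\geqq a\|x-\bar x\|.\tag{3.1}$$

*Proof.* We bound the quotient $Q(x):=\|u(x)_+\|/\|x-\bar x\|$ from below on $X\setminus\{\bar x\}$. Take $a_0$ and $U$ from Def. 2.1(b), and let $x\in (X\cap U)\setminus\{\bar x\}$. The point $f(\bar x)+(f(x)-f(\bar x))_+$ lies in $f(x)+\mathbb R^m_{\geqq}$, so $\|(f(x)-f(\bar x))_+\|\geqq a_0\|x-\bar x\|$. Thus $Q(x)\geqq a_0/\max_if_i(\bar x)$.

On the compact set $X\setminus U$, the function $Q$ is continuous, and it is positive by strict efficiency. It therefore has a positive lower bound there as well. $\square$

The first half of the next proof recovers a known multiplier rule (cf. [5, 10]).

**Lemma 3.2.** *Let $(f,g,h)\in\mathcal C^2$, let $X$ be compact with $f(X)\subseteq\mathbb R^m_>$, and let $\bar x\in\mathrm{ACQ}(X)$ satisfy (3.1) with some $a>0$. Then there are $\kappa_1,\dots,\kappa_m\geqq1$ and $C\geqq0$ with*

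$$\forall x\in X:\quad\kappa^\top u(x)\geqq-C\|x-\bar x\|^2.\tag{3.2}$$

*Proof.* Let $\phi_1,\dots,\phi_N$ be the functions $u_1,\dots,u_m$, followed by $g_j$, $j\in I_0(\bar x)$, and $\pm h_k$, $k\in[r]$. They all vanish at $\bar x$, and those with index $l>m$ are nonpositive on $X$.

Suppose that $\nabla\phi_l(\bar x)^\top d\leqq0$ for all $l\in[N]$. Then $d\in L_{\leqq}(\bar x,X)=T(\bar x,X)$, so there are points $\bar x+t^\nu d^\nu\in X$ with $t^\nu\searrow0$ and $d^\nu\to d$. Inserting them in (3.1), dividing by $t^\nu$ and passing to the limit gives

$$a\|d\|\leqq\|(Du(\bar x)d)_+\|=0.$$

Hence $d=0$, and Lem. 2.4 provides $c_1,\dots,c_N\geqq1$ such that $\Lambda:=\sum_lc_l\phi_l$ satisfies $\nabla\Lambda(\bar x)=0$.

Since also $\Lambda(\bar x)=0$, the quotient $|\Lambda(x)|/\|x-\bar x\|^2$ is bounded on $X\setminus\{\bar x\}$ by some $C$: near $\bar x$ by Taylor's theorem, and elsewhere by compactness. With $\kappa:=(c_1,\dots,c_m)^\top$, we obtain $\kappa^\top u(x)\geqq\Lambda(x)\geqq-C\|x-\bar x\|^2$ on $X$. $\square$

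### 3.2 Global $p$-supportedness

The first assertion below is [7, Th. 3.9]. The threshold and the growth estimate come with the new proof.

**Theorem 3.3.** *Let $(f,g,h)\in\mathcal C^2$, let $X$ be compact with $f(X)\subseteq\mathbb R^m_>$, and let*

$$\bar x\in\mathrm{ACQ}(X)\cap\mathrm{StrLE}(f,X,1)\cap\mathrm{StrE}(f,X).$$

*Then there is some $\bar p\geqq1$ such that $\bar x\in\mathrm{USupp}(f,X,p)$ for all $p\geqq\bar p$.*

*More precisely, with $a$, $\kappa$ and $C$ from Lem. 3.1 and 3.2, one may take $\bar p:=2+2C/a^2$. For all $p\geqq\bar p$, the weights $w_i(p):=\kappa_i/(p\,f_i(\bar x)^p)>0$ satisfy*

$$\forall x\in X:\quad w(p)^\top\big(f(x)^p-f(\bar x)^p\big)\geqq\frac{a^2}{2}\,\|x-\bar x\|^2.\tag{3.3}$$

*Proof.* Let $p\geqq\bar p$ and $x\in X$. We apply Lem. 2.3 together with $\kappa_i\geqq1$, then (3.1) and (3.2), and finally $p\geqq\bar p$:

$$\begin{aligned}
w(p)^\top\big(f(x)^p-f(\bar x)^p\big)&=\sum_{i=1}^m\kappa_i\,\frac{(1+u_i(x))^p-1}{p}\\
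&\geqq\kappa^\top u(x)+\frac{p-1}{2}\,\|u(x)_+\|^2\\
&\geqq\Big(\frac{p-1}{2}\,a^2-C\Big)\|x-\bar x\|^2\ \geqq\ \frac{a^2}{2}\,\|x-\bar x\|^2 .
\end{aligned}$$

The last term is positive for $x\neq\bar x$. Thus $f(\bar x)$ is the only minimal point of $\mathrm{WN}_p(w(p))$ over $f(X)$. $\square$

### 3.3 Role of the assumptions

The two strict efficiency assumptions serve only to establish (3.1), and the ACQ serves only to produce the multipliers. Examples in [7, Sect. 3.3] show that none of the three can simply be dropped, and that the same is true of compactness.

Smoothness can be relaxed. Besides continuity on $X$, the proof uses only that $f$, $g$ and $h$ agree with their linearizations at $\bar x$ up to $\mathcal O(\|x-\bar x\|^2)$. Th. 3.3 therefore also holds for differentiable data with locally Lipschitz derivatives.

Together, (3.1) and (3.2) give $\kappa^\top u(x)+(C/a^2)\|u(x)_+\|^2\geqq0$, an inequality that involves only the image set. The next result shows that such an inequality is also necessary for positive $p$-supportedness. It resembles the exactness of quadratic augmented Lagrangians ([9]). A description of proper efficiency by exact penalty functions can be found in [4].

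**Proposition 3.4.** *Let $Y\subseteq\mathbb R^m_>$ be arbitrary, let $\bar y\in Y$, and put $Z:=\{(y_i/\bar y_i-1)_{i\in[m]}\mid y\in Y\}$. The following are equivalent.*

*(a) $\bar y\in\mathrm{USupp}(Y,p)$ for all sufficiently large $p$.*

*(b) $\bar y\in\mathrm{PSupp}(Y,p)$ for some $p\geqq1$.*

*(c) There are $\kappa_1,\dots,\kappa_m\geqq1$ and $\rho\geqq0$ with $\kappa^\top z+\rho\|z_+\|^2\geqq0$ for all $z\in Z$.*

*If (c) holds, then $\bar y\in\mathrm{USupp}(Y,p)$ for all $p\geqq2+2\rho$.*

*Proof.* Clearly (a) implies (b).

Assume (c), and let $p\geqq2+2\rho$ and $w_i:=\kappa_i/(p\bar y_i^p)$. Let $y\in Y\setminus\{\bar y\}$ correspond to $z\in Z\setminus\{0\}$. Then $z_+\neq0$, since otherwise $\kappa^\top z<0$ would contradict (c). Lem. 2.3 yields

$$w^\top(y^p-\bar y^p)\geqq\kappa^\top z+\frac{p-1}{2}\|z_+\|^2\geqq\frac12\|z_+\|^2>0 .$$

This proves (a) and the final assertion.

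Assume (b), with weight vector $w$ scaled so that $\kappa_i:=w_i\bar y_i^p\geqq1$ for all $i$. With $\varphi(t):=(1+t)^p-1$, we have $\sum_i\kappa_i\varphi(z_i)\geqq0$ for all $z\in Z$. If $\|z_+\|>1$, then $\kappa^\top z\geqq-\sum_i\kappa_i\geqq-(\sum_i\kappa_i)\|z_+\|^2$.

Otherwise $z\in(-1,1]^m$. The quotient $(\varphi(t)-pt)/t^2$ extends continuously to $[-1,1]$, so $\varphi(t)\leqq pt+Mt^2$ on this interval for some $M\geqq0$. Moreover, $\varphi(t)\leqq t$ on $[-1,0]$ and $\varphi(t)\leqq(p+M)t$ on $[0,1]$. The last two bounds give $\kappa^\top(-z)_+\leqq(p+M)\kappa^\top z_+$, and hence

$$\|z\|\leqq\kappa^\top z_++\kappa^\top(-z)_+\leqq\gamma\|z_+\|,\qquad\gamma:=(p+M+1)\|\kappa\|.$$

The first bound now gives

$$0\leqq p\,\kappa^\top z+M\|\kappa\|\,\|z\|^2\leqq p\,\kappa^\top z+M\|\kappa\|\gamma^2\|z_+\|^2 .$$

Thus (c) holds with $\rho:=\max\{\sum_i\kappa_i,\ M\|\kappa\|\gamma^2/p\}$. $\square$

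**Example 3.5.** We revisit [7, Ex. 3.10]. There $X=[-1,2^{-1/3}]$ and $f_1(x)=4/3+x^3$, while $f_2(x)=4/3-x^3/2$ for $x\leqq0$ and $f_2(x)=4/3-2x^3$ for $x>0$. Fix $\bar x\in(-1,0)$, and put $s:=|\bar x|^3$, $\bar y:=f(\bar x)$ and $\kappa:=(1,2\bar y_2/\bar y_1)^\top$. Then

$$\kappa^\top u(x)=\frac{f_1(x)+2f_2(x)-4}{\bar y_1},$$

which vanishes for $x\leqq0$. For $x>0$ and $t:=x^3$, we have

$$\kappa^\top u(x)=-\frac{3t}{\bar y_1},\qquad \|u(x)_+\|^2\geqq\frac{(s+t)^2}{\bar y_1^2}\geqq\frac{4st}{\bar y_1^2}.$$

Hence Prop. 3.4(c) holds with $\rho=3\bar y_1/(4s)=1/s-3/4$, and $\bar x\in\mathrm{USupp}(f,X,p)$ for all $p\geqq2/s+1/2$. The threshold derived in [7, (3.28)] behaves like $\frac43\log(12)/s\approx3.31/s$ as $s\searrow0$, so the present one is smaller for $\bar x$ close to $0$.

## 4 Conclusion

We have reproved the theorem of Neussel and Stein under its original assumptions. The proof consists of a linear lower bound on the deteriorations, a quadratic lower bound on a weighted sum, and Bernoulli's inequality. It needs no $p$-dependent neighborhoods, no monotonicity in $p$ and no results on proper efficiency.

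The threshold $2+2C/a^2$ depends on the point, and our proof obtains the constants $a$ and $C$ by compactness. Finding problem classes in which they can be estimated from the data would turn Th. 3.3 into a practical rule for choosing $p$.
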